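# Almost everywhere estimation of the claim size distribution for a risk process perturbed by diffusion: exact sampling conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson risk process with a Brownian perturbation is observed with step $h$ up to time $T=nh\to\infty$. The volatility is positive and has a known upper bound. The claims lie in a known compact interval of $(0,\infty)$, and their distribution $F$ is otherwise arbitrary. However small $h$ is, no estimator of $F(u)$ at a given interior point $u$ is $\sqrt T$-consistent for every $F$. We determine exactly what remains possible. Let $\mu$ be a finite measure on the interior of the interval and let $b=\sqrt{h/\log T}$. Some estimator has the normal limit of the empirical distribution of the claims, for every $F$ and at $\mu$-almost every $u$, if and only if $\mu([u-b,u+b])=O(T^{-1/2})$ for $\mu$-almost every $u$. For Lebesgue measure this means $nh^2=O(\log n)$, whereas the threshold estimator succeeds if and only if $nh^2=O(1)$. For Hausdorff measure of dimension $s<1$ the exact condition is $T(h/\log T)^s\to0$.

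## 1. Introduction

We study the surplus process
$$X_t=x+ct+\sigma W_t-\sum_{i=1}^{N_t}\gamma_i. \tag{1.1}$$
Here $c$ is the premium rate, $W$ is a Wiener process, $N$ is a Poisson process of rate $\lambda$, and the claims $\gamma_i$ are i.i.d. with distribution $F$. The three sources of randomness are independent. The model goes back to Gerber [11].

The data are $X_0,X_h,\dots,X_{nh}$, and we write $T=nh$ and $\Delta_iX=X_{ih}-X_{(i-1)h}$. The threshold method of Mancini [15] and Shimizu and Yoshida [19] declares a claim in the intervals indexed by $\mathcal J=\{i:|\Delta_iX|>\vartheta_n\}$. With $m=|\mathcal J|$, Cai, Guo and You [4] estimate $F$ by
$$\hat F_n(u)=\frac1m\sum_{i\in\mathcal J}1\{-\Delta_iX\le u\}, \tag{1.2}$$
which is how we read their formula (2). For claims bounded away from zero and infinity, their Theorem 3.1 asserts that
$$\sqrt T\big(\hat F_n(u)-F(u)\big)\xrightarrow{D}\mathcal N\Big(0,\frac{F(u)(1-F(u))}{\lambda}\Big) \tag{1.3}$$
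whenever $h\to0$ and $T\to\infty$.

This assertion is unusual because it asks for no regularity of $F$. Limit theorems without a Brownian part are given in [3, 5, 17]. Those of Nickl, Reiß, Söhl and Trabs [18] and Hoffmann and Vetter [13] allow a Brownian part and are the closest earlier results. They cover much more general processes, but they assume regularity of the jump measure and give sufficient sampling conditions.

The proof of (1.3) in [4] bounds the bias by $o(1)$, where $o(T^{-1/2})$ is needed. We show that neither faster sampling nor a different estimator can close this gap: some $F$ always has exceptional points $u$. The question is then how small the exceptional set can be made for every $F$, and we answer it exactly.

| Requirement on the exceptional set, in every model | Necessary and sufficient condition |
|---|---|
| Empty | Never possible |
| Null for a given finite measure $\mu$ | $\mu\{y:\lvert y-u\rvert\le\sqrt{h/\log T}\}=O(T^{-1/2})$ for $\mu$-a.e. $u$ |
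| Lebesgue null | $nh^2=O(\log n)$ |
| Lebesgue null, using (1.2) | $nh^2=O(1)$ |
| Null for Hausdorff measure $\mathcal H^s$, $0<s<1$ | $T(h/\log T)^s\to0$ |

For example, if $h=T^{-a}$ with $a>1$, the smallest Hausdorff dimension that can be guaranteed for the exceptional set is $1/a$. When $h\log T\to0$ we also characterize all attainable almost everywhere rates slower than $T^{-1/2}$. Each lower bound produces one fixed $F$, which does not change with $n$, and holds even if $\lambda$ and $\sigma$ are known.

Several of our tools are classical. Deconvolution kernels are studied in [10], and in this model in [12]. Alternatives that differ only at high frequencies are standard in deconvolution [10], and the scale $\sqrt{h/\log n}$ occurs in the volatility bounds of Jacod and Reiß [14]. Differentiation of general measures was used for almost everywhere consistency by Devroye [6]. Lower bounds at a fixed distribution go back to Devroye [7] and Birgé [2]. Measuring divergence sets by their dimension is familiar in harmonic analysis [1]. To our knowledge the criteria in the table are new.

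Section 2 fixes the notation and constructs the estimators. Section 3 proves the criterion for a general measure and treats the threshold estimator. Section 4 deals with Hausdorff measures, and Section 5 with the goodness-of-fit statistics of [4].

## 2. Preliminaries

### 2.1. General notation

- We always have $T=T_n\ge3$ and $T_n\to\infty$. We put $\ell=\log T$, $b=\sqrt{h/\ell}$ and $\tau=\sigma\sqrt h$, and show the index $n$ when needed.
- $B(u,\rho)=[u-\rho,u+\rho]$. The variable $Z$ is standard normal, and $\phi_v$ is the density of $vZ$.
- A distribution and its distribution function share a letter, and $\|F_1-F_2\|_\infty$ is the Kolmogorov distance. For a signed measure $\nu$, $|\nu|$ is its variation and $\nu*\phi_v$ is the density of the convolution.
- $F_n^\circ$ is the empirical distribution function of the unobserved claims $\gamma_1,\dots,\gamma_{N_T}$. It satisfies (1.3) at every $u$.
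- An *estimator* is a sequence of real functions $\check F_n(u)$, jointly Borel in the data and $u$. It is *normal at $u$* if it satisfies (1.3).
- A *rate* is a sequence $r=(r_n)$ with $T_n^{-1/2}\le r_n\le1$.
- $C$ denotes constants that do not depend on $n$.

We use two conditions.

**A.** $\lambda>0$, $0<\sigma<Q$, and $F$ is concentrated on $I=[\Gamma,Q]$, where $0<\Gamma<Q$. The constants $c,\Gamma,Q$ are known.

**B.** $h\log T\to0$.

Condition **A** follows [4] and is always in force. A triple $(F,\lambda,\sigma)$ satisfying it is called a *model*. Condition **B** is assumed only where stated. Our lower bounds hold for each fixed $\lambda$, so they survive the net profit condition: take $\lambda<c/Q$.

The letter $\mu$ denotes a nonzero finite Borel measure on $(\Gamma,Q)$. The central object is the Borel set
$$\mathcal R(\mu,r)=\Big\{u\in(\Gamma,Q):\ \sup_n\frac{\mu(B(u,b_n))}{r_n}<\infty\Big\}.$$

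We need three facts about finite Borel measures $\nu,\nu_1$ on the line; see [9, Sections 1.5–1.7] and [16, Theorems 2.8, 2.12 and 6.9].

**(D1)** For $\nu$-a.e. $u$ there is a finite $\theta(u)\ge0$ such that $|\nu_1-\theta(u)\nu|(B(u,\rho))=o(\nu(B(u,\rho)))$ as $\rho\downarrow0$.

**(D2)** If $\nu$-a.e. point is the centre of arbitrarily short members of a family of closed intervals, then a countable disjoint subfamily covers $\nu$-almost all of the line.

**(D3)** For $0<s<1$, the quantity $\sup_{\rho>0}\rho^{-s}\nu(B(u,\rho))$ is finite for $\mathcal H^s$-a.e. $u$. If it is bounded in $u$, then $\nu(A)>0$ implies $\mathcal H^s(A)>0$.

Applying (D1) with $\nu=\mu$ and $\nu_1$ equal to Lebesgue measure on $I$ gives $\mu(B(u,\rho))\ge c_u\min(\rho,1)$ with $c_u>0$, for $\mu$-a.e. $u$. Hence
$$\mu(\mathcal R(\mu,r))>0\quad\Longrightarrow\quad\min(b_n,1)=O(r_n). \tag{2.1}$$

### 2.2. Estimators of $F$

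Under **B** we have $h\log n\to0$, and we take a threshold with
$$\vartheta_n\to0,\qquad \vartheta_n^2/(h\log n)\to\infty, \tag{2.2}$$
for instance $\vartheta_n=(h\log n)^{1/4}$. Ratios with a zero denominator are set to zero. Put
$$Y_i=ch-\Delta_iX,\qquad \hat\sigma^2=\frac{\sum_{i\notin\mathcal J}Y_i^2}{h(n-m)},\qquad w=\frac{\tau^2}{b^2}=\sigma^2\ell,\qquad \hat w=\min(\hat\sigma^2,Q^2)\,\ell.$$

Fix a real even $C^\infty$ function $\kappa$ with $\kappa(0)=1$ and support in $|t|\le1/(4Q)$. For real $v$ define
$$K_v(z)=\frac1{2\pi}\int e^{itz}\kappa(t)e^{vt^2/2}\,dt,\qquad H_v(z)=\int_{-\infty}^zK_v,\qquad D_v=H_v-1_{[0,\infty)}.$$
Then $\int K_v=1$, and a comparison of Fourier transforms gives
$$\mathbb E\,H_v(z-\sqrt w\,Z)=H_{v-w}(z). \tag{2.3}$$
For $0\le v\le Q^2\ell$ we have $e^{vt^2/2}\le T^{1/32}$ on the support of $\kappa$. Four integrations by parts therefore give
$$|K_v(z)|\le CT^{1/20}(1+|z|)^{-4},\qquad |D_v(z)|\le CT^{1/20}(1+|z|)^{-3}. \tag{2.4}$$
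In the same way, for $|v|\le1$,
$$|D_0(z)|\le C(1+|z|)^{-3},\qquad |D_v(z)-D_0(z)|\le C|v|(1+|z|)^{-3}. \tag{2.5}$$

The first estimator deconvolves the detected increments:
$$\tilde F_n(u)=\frac1m\sum_{i\in\mathcal J}H_{\hat w}\Big(\frac{u-Y_i}b\Big).$$
Its main bias term will be $\beta_n(F,u)$, where
$$\beta_n(\nu,u)=\int D_0\Big(\frac{u-y}b\Big)\,\nu(dy).$$
By (2.5), $|\beta_n(\nu,u)|\le CM_n(\nu,u)$, where
$$M_n(\nu,u)=\int\Big(1+\frac{|u-y|}b\Big)^{-3}|\nu|(dy)=3\int_0^\infty\frac{|\nu|(B(u,tb))}{(1+t)^4}\,dt. \tag{2.6}$$

Near $\mu$-almost every point, (D1) says that $F$ looks like a multiple of the known measure $\mu$. The second estimator uses this to remove the bias. Let $\rho_n(u)$ be the solution of $\int_0^\rho\mu(B(u,t))\,dt=\ell^{-1/4}$, and put
$$\hat\theta_n(u)=\ell^{1/4}\int_0^{\rho_n(u)}\big[\tilde F_n(u+t)-\tilde F_n(u-t)\big]\,dt,$$
$$\tilde F_n^\mu(u)=\tilde F_n(u)-\hat\theta_n(u)\,\beta_n(\mu,u).$$

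**Remark 2.1.** The threshold in [4] is $\vartheta_n=Lh^\omega$ with $0<\omega<1/2$. It satisfies (2.2) as soon as $h=O(T^{-a})$ for some $a>0$, because then $\log n=O(\log(1/h))$.

## 3. Properties of the estimators

### 3.1. Almost everywhere expansion of $\tilde F_n^\mu$

**Theorem 3.1.** *Assume **B**. For every $\mu$, every model and every rate $r$,*
$$\tilde F_n^\mu(u)=F_n^\circ(u)+o_P(r_n)\qquad\text{for $\mu$-a.e. }u\in\mathcal R(\mu,r).$$

The proof rests on two lemmas. The first shows that a bound at the single radius $b_n$ controls all radii, with no doubling assumption on $\mu$.

**Lemma 3.2.** *Assume **B**. For $\mu$-a.e. $u\in\mathcal R(\mu,r)$ there is a constant $C$ such that, for all $n$ and all $\rho>0$,*
$$b_n\le Cr_n,\qquad (\mu+F)(B(u,\rho))\le Cr_n(1+\rho/b_n).$$

*Proof.* The first bound follows from (2.1), since $b_n\to0$. The set $\mathcal R(\mu,r)$ is the union over $k\ge1$ of the sets
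$$E_k=\{u\in(\Gamma,Q):\mu(B(u,b_n))\le kr_n\text{ for all }n\}.$$
An interval of length $b_n$ that contains a point $y\in E_k$ lies in $B(y,b_n)$, so its $\mu$-mass is at most $kr_n$. Covering $B(u,\rho)$ by intervals of length $b_n$ gives
$$\mu(E_k\cap B(u,\rho))\le kr_n(1+2\rho/b_n).$$
Apply (D1) with $\nu=\mu|_{E_k}$ and $\nu_1=\mu+F$. For $\mu$-a.e. $u\in E_k$ there are $C$ and $\rho_0>0$ such that $(\mu+F)(B(u,\rho))\le C\mu(E_k\cap B(u,\rho))$ for $\rho\le\rho_0$. This proves the second bound for $\rho\le\rho_0$. For $\rho>\rho_0$ its left side is bounded, while $r_n\rho/b_n$ is bounded away from zero. ∎

**Lemma 3.3.** *Assume **B**.*

*(i) If $b_n+M_n(F,u)=O(r_n)$, then $\tilde F_n(u)=F_n^\circ(u)+\beta_n(F,u)+o_P(r_n)$.*

*(ii) The integral of $|\tilde F_n-F|$ over any bounded interval is $O_P(\ell^{-1/2})$.*

*Proof.* With probability at least $1-2/n$ we have $\max_i|\Delta_iW|\le2\sqrt{h\log n}$. For large $n$, (2.2) then shows that $\mathcal J$ is exactly the set of intervals containing a claim. We may therefore redefine $\mathcal J$ to be this set.

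Let $\mathcal G$ be generated by $\mathcal J$ and $(Y_i)_{i\notin\mathcal J}$. We have $m/T\to\lambda$ in probability. Given $\mathcal J$, the variable $\hat\sigma^2/\sigma^2$ has the law of $\chi^2_{n-m}/(n-m)$, so $\hat w-w=O_P(\ell/\sqrt n)$. We may thus work on the $\mathcal G$-measurable event
$$m\ge\lambda T/2,\qquad|\hat w-w|\le\ell^{-1/2}.$$

For $i\in\mathcal J$ let $\gamma_i'$ be the first claim in the $i$th interval, and put
$$\xi_i=H_{\hat w}\big((u-Y_i)/b\big)-1\{\gamma_i'\le u\},\qquad\bar\xi=\frac1m\sum_{i\in\mathcal J}\xi_i.$$
The empirical distribution function of the $\gamma_i'$ differs from $F_n^\circ$ by at most $(N_T-m)/N_T$. Since $\mathbb E(N_T-m)\le\lambda^2Th/2$, we obtain
$$\tilde F_n(u)-F_n^\circ(u)=\bar\xi+O_P(h)\quad\text{uniformly in }u. \tag{3.1}$$

Given $\mathcal G$, the $\xi_i$ are i.i.d. and bounded by $CT^{1/20}$. Each interval in $\mathcal J$ contains more than one claim with conditional probability at most $\lambda h$. In that case the mean of $\xi_i$ is bounded by a constant, by (2.3) and (2.5). In the case of a single claim the mean is $\int D_{\hat w-w}((u-y)/b)\,F(dy)$. Writing $M_n=M_n(F,u)$, we get from (2.5)
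$$\big|\mathbb E(\xi_i\mid\mathcal G)-\beta_n(F,u)\big|\le C(\ell^{-1/2}M_n+h). \tag{3.2}$$

For a single claim of size $y$, put $z=(u-y)/b$, so that $\xi_i=H_{\hat w}(z-\sqrt wZ)-1\{z\ge0\}$. If $\sqrt w|Z|<|z|/2$, then $\xi_i=D_{\hat w}(z-\sqrt wZ)$, and (2.4) gives $|\xi_i|\le CT^{1/20}(1+|z|)^{-3}$. The opposite event has probability at most $C\ell^{3/2}(1+|z|)^{-3}$, by Markov's inequality. Hence $\mathbb E(\xi_i^2\mid\mathcal G)\le CT^{1/5}(M_n+h)$. Uniformly in $u$, it follows that
$$\mathbb E\big(|\bar\xi-\beta_n(F,u)|\ \big|\ \mathcal G\big)\le C\big(\ell^{-1/2}M_n+h+T^{-2/5}\sqrt{M_n+h}\,\big). \tag{3.3}$$

Note that $h=b\sqrt{h\ell}=o(b)$. Under the hypothesis of (i), the right side of (3.3) is $o(r_n)$, because $r_n\ge T^{-1/2}$. Together with (3.1) this proves (i).

In general $M_n\le1$, so the right side of (3.3) is $O(\ell^{-1/2})$. Also $\int|\beta_n(F,u)|\,du\le b\|D_0\|_1$ and $\|F_n^\circ-F\|_\infty=O_P(T^{-1/2})$. Integrating in $u$ proves (ii). ∎

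*Proof of Theorem 3.1.* Take $u$ in the support of $\mu$ at which Lemma 3.2 holds and at which (D1) holds with $\nu=\mu$, $\nu_1=F$. Write $\theta=\theta(u)$. By (2.6), both $M_n(F,u)$ and $M_n(\mu,u)$ are $O(r_n)$.

The quantity $r_n^{-1}|F-\theta\mu|(B(u,tb_n))$ is at most $C(1+t)$, and it tends to zero for each $t$. Dominated convergence in (2.6) gives $\beta_n(F-\theta\mu,u)=o(r_n)$.

Since $u$ is in the support of $\mu$, we have $\rho_n(u)\to0$. By Lemma 3.3(ii) and (D1),
$$\hat\theta_n(u)=\frac{\int_0^{\rho_n(u)}F(B(u,t))\,dt}{\int_0^{\rho_n(u)}\mu(B(u,t))\,dt}+O_P(\ell^{-1/4})=\theta+o_P(1). \tag{3.4}$$
Lemma 3.3(i) now yields
$$\tilde F_n^\mu(u)-F_n^\circ(u)=\beta_n(F-\theta\mu,u)+\big(\theta-\hat\theta_n(u)\big)\beta_n(\mu,u)+o_P(r_n)=o_P(r_n).\qquad∎$$

### 3.2. A lower bound for all estimators

Outside $\mathcal R(\mu,r)$ every estimator fails almost everywhere, and it does so for a typical density. Let $\mathcal P$ be the complete metric space of probability densities on $I$ with the $L^1$ distance. We consider the property
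$$|\check F_n(u)-F(u)|/r_n\to\infty\quad\text{in probability along a subsequence.} \tag{3.5}$$

**Theorem 3.4.** *Fix $\lambda$, $\sigma$, a measure $\mu$, a rate $r$ and an estimator $\check F_n$.*

*(i) Assume **B**. There is a dense $G_\delta$ subset of $\mathcal P$ such that, for each $F$ with density in it, (3.5) holds for $\mu$-a.e. $u\notin\mathcal R(\mu,r)$.*

*(ii) Assume **B**, and let $b_n/r_n$ be unbounded. There is an $F$ with a density continuous on $I$ such that (3.5) holds for Lebesgue-a.e. $u\in I$, along a subsequence that does not depend on $u$.*

*(iii) If **B** fails and $r_n=T_n^{-1/2}$, then the conclusion of (i) holds for $\mu$-a.e. $u$, and the conclusion of (ii) holds too.*

We first construct a perturbation of effective width $b$ that the Brownian part hides from the whole sample.

**Lemma 3.5.** *There are a nonzero real-analytic function $S$ and continuous odd functions $q_n$, supported in $[-4\ell,4\ell]$, such that*
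$$\|q_n\|_1=1,\qquad|q_n(z)|\le C(1+|z|)^{-3},\qquad\|q_n*\phi_{\sigma\sqrt\ell}\|_1\le CT^{-2}.$$
*Moreover $q_n\to S'$ in $L^1$, and $S_n(z)=\int_{-\infty}^zq_n$ converges uniformly to $S(z)$.*

*Proof.* Define $R>0$ by $R^2\sigma^2=6(1+\sigma^2)$. Take a real odd Schwartz function $\psi$ with $\|\psi\|_1=1$ whose Fourier transform is supported in $R\le|t|\le R+1$. Put $S(z)=\int_{-\infty}^z\psi$ and $g_n(z)=\psi(z)e^{-z^2/(2\ell)}$. With $v^2=\sigma^2\ell/(1+\sigma^2)$ we have
$$\phi_{\sqrt\ell}(z)\,\phi_{\sigma\sqrt\ell}(y-z)=\phi_{\sqrt{(1+\sigma^2)\ell}}(y)\,\phi_v\Big(z-\frac y{1+\sigma^2}\Big).$$
Therefore
$$\|g_n*\phi_{\sigma\sqrt\ell}\|_1\le\sqrt{2\pi\ell}\,\|\psi*\phi_v\|_\infty\le C\sqrt\ell\,e^{-v^2R^2/2}=C\sqrt\ell\,T^{-3}.$$
Multiply $g_n$ by an even continuous cutoff with values in $[0,1]$, equal to one on $[-3\ell,3\ell]$ and to zero outside $[-4\ell,4\ell]$. This changes $g_n$ by at most $T^{-9/2}$ in $L^1$. The product converges to $\psi$ in $L^1$, and dividing it by its norm gives $q_n$. ∎

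For $|t|\le1$ define the probability density
$$p_{n,x,t}(y)=b^{-1}\big(|q_n|+tq_n\big)\big((y-x)/b\big).$$
It is supported in $B(x,4b\ell)$, and $b\ell=\sqrt{h\ell}\to0$ under **B**.

Telescoping gives $\|(F_1^{*k}-F_2^{*k})*\phi_\tau\|_1\le k\|(F_1-F_2)*\phi_\tau\|_1$. Average this over the number $k$ of claims in one interval and sum over the $n$ intervals. For every statistic $g$ with $|g|\le1$ we obtain
$$|\mathbb E_{F_1}g-\mathbb E_{F_2}g|\le\lambda T\,\|(F_1-F_2)*\phi_\tau\|_1. \tag{3.6}$$
In particular, suppose that the densities of $F_1$ and $F_2$ differ by $a(p_{n,x,t}-p_{n,x,t'})$, with $0\le a\le1$. Since $\tau/b=\sigma\sqrt\ell$, Lemma 3.5 gives, for the $n$th sample,
$$|\mathbb E_{F_1}g-\mathbb E_{F_2}g|\le\frac{C_*}T,\qquad F_1(u)-F_2(u)=a(t-t')S_n\Big(\frac{u-x}b\Big), \tag{3.7}$$
where $C_*$ does not depend on $n,x,t,t'$ or $a$.

*Proof of Theorem 3.4.* (i) We may assume that the complement of $\mathcal R(\mu,r)$ has positive $\mu$-mass. Let $\nu$ be the normalized restriction of $\mu$ to it. By (D1) with $\nu_1=\mu$,
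$$\limsup_n\nu(B(u,b_n))/r_n=\infty\quad\text{for $\nu$-a.e. }u. \tag{3.8}$$
For $f\in\mathcal P$ with distribution function $F$, put
$$J_n(f,u)=\mathbb E_F\frac1{1+(\check F_n(u)-F(u))^2/r_n^2},\qquad\Lambda(f)=\int\inf_nJ_n(f,u)\,\nu(du).$$
Each $J_n(f,u)$ is positive, so $\Lambda(f)=0$ implies (3.5) for $\nu$-a.e. $u$. By (3.6), $J_n$ is continuous in $f$. Fatou's lemma then shows that $\Lambda$ is upper semicontinuous. By Baire's theorem it suffices to find, for any $f_0\in\mathcal P$ and $\varepsilon\in(0,1)$, a density $f$ with $\|f-f_0\|_1\le2\varepsilon$ and $\Lambda(f)\le4\varepsilon$.

Since $S$ is analytic and nonzero, there is $\delta>0$ such that $\{z\in[-2,1]:|S(z)|<2\delta\}$ has Lebesgue measure at most $\varepsilon$. Consider all intervals $B(x,b_n)$ such that
$$\nu(B(x,b_n))\ge\frac{2r_n}{\varepsilon^2\delta},\qquad B(x,b_n+4b_n\ell_n)\subset I,\qquad\|S_n-S\|_\infty\le\delta,\qquad\frac{C_*}{T_n}\le\varepsilon.$$
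By (3.8) and (D2), finitely many disjoint intervals $B_i=B(x_i,b_{n_i})$ of this kind have masses $a_i=\nu(B_i)$ with $\sum_ia_i\ge1-\varepsilon$. The indices $n_i$ may differ from one interval to another.

Take independent variables $s_i$, uniform on $[0,1]$, and $t_i$, uniform on $[-1,1]$. Define the random density
$$f=\Big(1-\varepsilon\sum_ia_i\Big)f_0+\varepsilon\sum_ia_i\,p_{n_i,\,x_i+s_ib_{n_i},\,t_i}.$$
It always belongs to $\mathcal P$ and satisfies $\|f-f_0\|_1\le2\varepsilon$.

Fix $u\in B_i$ and write $n=n_i$. The variable $z=(u-x_i)/b_n-s_i$ is uniform on a unit subinterval of $[-2,1]$. Hence $|S_n(z)|\ge\delta$ with probability at least $1-\varepsilon$. On this event, fix all the random variables except $t_i$. By (3.7), $F(u)/r_n$ is an affine function of $t_i$ whose slope $d$ satisfies
$$|d|\ge\varepsilon a_i\delta/r_n\ge2/\varepsilon.$$
Again by (3.7), replacing the law of the data by its law at $t_i=0$ changes $J_n(f,u)$ by at most $\varepsilon$. For every real $y$,
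$$\frac12\int_{-1}^1\frac{dt}{1+(y-td)^2}\le\frac\pi{2|d|}\le\varepsilon.$$
So the average of $J_n(f,u)$ over $t_i$ is at most $2\varepsilon$, and its average over all the variables is at most $3\varepsilon$. The $B_i$ leave uncovered a $\nu$-mass of at most $\varepsilon$. Thus the mean of $\Lambda(f)$ is at most $4\varepsilon$, and some realization has the required properties.

(ii) Repeat the argument in the complete space of continuous probability densities on $I$ with the supremum norm. Take $\nu$ uniform on $I$ and replace $\Lambda$ by $\inf_n\int J_n(f,u)\,\nu(du)$, which is also upper semicontinuous. Since $b_n/r_n$ is unbounded, the $B_i$ can be chosen adjacent and with one common large index $n$. Then $a_i=2b_n/|I|$, and the decay of $q_n$ gives
$$\|f-f_0\|_\infty\le\varepsilon(\|f_0\|_\infty+C).$$
Baire's theorem yields an $f$ for which $\int J_n(f,u)\,\nu(du)\to0$ along a subsequence. Along a further subsequence, $J_n(f,u)\to0$ for almost every $u$.

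(iii) Refine the grid to the step $h'=h/\lceil h\sqrt T\rceil$, keeping $T$. Any estimator for the original grid is an estimator for the refined one, and the refined scheme satisfies **B**. Because **B** fails for $h$, we have $h>T^{-1/2}$ infinitely often, and then $h'\ge T^{-1/2}/2$. Hence $\sqrt{Th'/\ell}$ is unbounded. By (2.1), the set $\mathcal R(\mu,r)$ of the refined scheme is $\mu$-null. Now apply (i) and (ii) to that scheme. ∎

Under **B**, Theorems 3.1 and 3.4 show that the error $O_P(r_n)$ is attainable $\mu$-almost everywhere in every model exactly when $\mathcal R(\mu,r)$ has full $\mu$-measure.

### 3.3. Asymptotic normality

The next two results assume nothing about $h$.

**Corollary 3.6.** *For every $\mu$ the following are equivalent.*

*(a) Some estimator is normal at $\mu$-a.e. $u$, in every model.*

*(b) Some estimator has error $O_P(T^{-1/2})$ at $\mu$-a.e. $u$, in every model.*

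*(c) $\mu(B(u,b_n))=O(T_n^{-1/2})$ for $\mu$-a.e. $u$.*

*When they hold, $\tilde F_n^\mu$ satisfies (a).*

*Proof.* By (2.1), (c) implies $b=O(T^{-1/2})$, so $h\ell=b^2\ell^2\to0$. Theorem 3.1 then gives (a). Clearly (a) implies (b). By parts (i) and (iii) of Theorem 3.4, (b) implies (c). ∎

A point mass never satisfies (c). So for each $u\in(\Gamma,Q)$, each sampling scheme and each estimator, (1.3) fails for some absolutely continuous $F$.

For Lebesgue measure, (c) reads $Th=O(\log T)$. This is equivalent to $nh^2=O(\log n)$, because $Th=nh^2$, and $n\le T^2$ whenever $Th\ge1$. The threshold estimator misses this boundary by exactly the logarithm.

**Theorem 3.7.** *Let $\vartheta_n=Lh^\omega$ with $L>0$ and $0<\omega<1/2$. If $nh^2=O(1)$, then in every model $\hat F_n$ is normal at each point where $F$ is differentiable, hence Lebesgue-almost everywhere. If $nh^2$ is unbounded, then for all $\lambda,\sigma$ there is an $F$ with a density continuous on $I$ such that $\sqrt T(\hat F_n(u)-F(u))$ is not tight for almost every $u\in I$.*

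*Proof.* If $Th/\ell$ is unbounded, apply Theorem 3.4(ii) or (iii). We may therefore assume $h=O(\ell/T)$. Then $\sqrt T\,h\to0$, and **B** and (2.2) hold.

Redefine $\mathcal J$ as in Lemma 3.3. Given $\mathcal J$, the function $\hat F_n$ is the empirical distribution function of $m$ i.i.d. variables with distribution function
$$G_n(u)=\mathbb E\,F(u+ch+\tau Z)+O(h).$$
At a continuity point of $F$, the binomial central limit theorem shows that $\sqrt T(\hat F_n(u)-G_n(u))$ has the limit in (1.3). If $F$ is differentiable at $u$, then $F(u+y)-F(u)-F'(u)y=y\,e(y)$, where $e$ is bounded and tends to zero at the origin. Hence $G_n(u)-F(u)=o(\sqrt h)$, which proves the first assertion.

For the second, take a subsequence, indexed by $j$, along which $T_jh_j\to\infty$. Put $a_j=(T_jh_j)^{-1/4}$, and choose $k_j\in(2\pi/|I|)\mathbb N$ with $k_j\tau_j\to1$. Make the subsequence so sparse that
$$\sum_ja_j<\frac1{|I|},\qquad\sqrt{T_j}\,h_j\sum_{i<j}k_i\to0,\qquad\sqrt{T_j}\sum_{i>j}k_i^{-1}\to0.$$
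Then
$$F(u)=\frac{u-\Gamma}{|I|}+\sum_j\frac{a_j}{k_j}\sin k_j(u-\Gamma),\qquad u\in I,$$
is a distribution function with a positive continuous density on $I$.

Fix $u\in(\Gamma,Q)$. Dropping $ch$ from $G_n(u)$ and using the last formula on the whole line each cost $O(h)$. Gaussian smoothing multiplies the $i$th sine by $e^{-\tau^2k_i^2/2}$. Along the subsequence we therefore have
$$\sqrt{T_j}\big(G_{n_j}(u)-F(u)\big)=-\frac{\sqrt{T_j}\,a_j}{k_j}\big(1-e^{-\tau_j^2k_j^2/2}\big)\sin k_j(u-\Gamma)+o(1).$$
The coefficient of the sine has order $(T_jh_j)^{1/4}\to\infty$. The sine tends to zero only on a null set, because $\int_A\sin^2k_j(u-\Gamma)\,du\to|A|/2$ for every Borel set $A\subset I$. ∎

## 4. Size of the exceptional set

### 4.1. Hausdorff measure and dimension

For $s<1$ the measure $\mathcal H^s$ is not $\sigma$-finite, and Corollary 3.6 does not decide the boundary case. That case turns out to behave differently from $s=1$.

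**Theorem 4.1.** *Let $0\le s\le1$. An estimator that is normal at $\mathcal H^s$-a.e. $u\in(\Gamma,Q)$ in every model exists if and only if*
$$T\Big(\frac h{\log T}\Big)^s=\begin{cases}o(1),&s<1,\\O(1),&s=1.\end{cases}$$
*For $s<1$, the estimator $\tilde F_n$ has this property whenever the condition holds.*

**Corollary 4.2.** *Suppose $h\to0$, and put*
$$s^*=\min\Big\{1,\ \limsup_n\frac{\log T}{\log(1/h)}\Big\}.$$
*In every model, the points of $(\Gamma,Q)$ where $\tilde F_n$ is not normal form a set of Hausdorff dimension at most $s^*$. For every estimator and all $\lambda,\sigma$, there is an absolutely continuous $F$ such that $\sqrt T(\check F_n(u)-F(u))$ is not tight on a set of dimension at least $s^*$.*

*Proof.* If $s^*<s<1$, then $Th^s\to0$, and Theorem 4.1 gives the first assertion.

For the second we may assume $s^*>0$. Choose $s_j\in(0,s^*)$ increasing to $s^*$. Let $\mu_j$ be the natural measure on a self-similar Cantor set of dimension $s_j$ in $(\Gamma,Q)$, so that $\mu_j(B(u,\rho))\asymp\rho^{s_j}$ on its support for $\rho\le1$ [8]. Put $\mu=\sum_j2^{-j}\mu_j$. For each $j$ the sequence $\sqrt T\,b^{s_j}$ is unbounded, so $\mathcal R(\mu,T^{-1/2})$ is $\mu$-null. Theorem 3.4 gives an $F$ for which (3.5) holds $\mu_j$-almost everywhere for every $j$. By (D3), the set where it holds has dimension at least $s_j$ for every $j$. ∎

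### 4.2. The proof of Theorem 4.1

The main task is necessity for $0<s<1$. We build $F$ in stages, so that the exceptional set carries a fixed share of the mass of $F$ itself.

Fix $\lambda$, $\sigma$ and an estimator $\check F_n$. Put $\alpha=e^{-1/(8\lambda)}$ and
$$d_n(F,u)=\operatorname{dist}\Big(\mathbb E_F\,e^{i\sqrt T(\check F_n(u)-F(u))},\ [\alpha,1]\Big)\le2,$$
where the distance is taken in the complex plane. If the estimator is normal at $u$, then $d_n(F,u)\to0$. Write
$$[F]_s=\sup_{u,\rho}\rho^{-s}F(B(u,\rho)).$$
Let $\mathcal Q(C_0)$ be the class of distributions with a bounded density, compact support in $(\Gamma,Q)$, and $[F]_s<C_0$.

**Lemma 4.3.** *Assume **B**, let $0<s<1$, and suppose that $\sqrt T\,b^s\ge c_0$ for infinitely many $n$, where $0<c_0\le1$. There are $\eta>0$ and $C_0$ such that $\mathcal Q(C_0)$ is nonempty and the following holds.*

*Let $F\in\mathcal Q(C_0)$, let $\delta>0$, and let $A_1,\dots,A_j$ ($j\ge0$) be compact sets with $F(A_l)>\eta$. Then there are an arbitrarily large $n$, a distribution $F^*\in\mathcal Q(C_0)$ and a compact set $A_{j+1}\subset(\Gamma,Q)$ such that*
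$$\|F^*-F\|_\infty\le\delta,\qquad F^*(A_l)>\eta\quad(l\le j+1),\qquad d_n(F^*,\cdot)\ge\eta\ \text{ on }A_{j+1}.$$

*Proof.* Let $n\to\infty$ through the given indices and put $k=\lceil\sqrt T/c_0\rceil$, so that $1/k\le b^s$. For $U\in(0,1)$ and $t_1,\dots,t_k\in\{-\frac12,\frac12\}$ define
$$x_i=F^{-1}\Big(\frac{i-1+U}k\Big),\qquad\nu_k=\frac1k\sum_{i=1}^k\delta_{x_i},\qquad f^*=\frac1k\sum_{i=1}^kp_{n,x_i,t_i}.$$
Let $f$ be the density of $F$, and let $F^*$ be the distribution with density $f^*$. Then
$$\|F^*-F\|_\infty\le1/k+4b\ell\|f\|_\infty\to0,$$
and $F^*$ has compact support in $(\Gamma,Q)$ for large $n$. Each $p_{n,x_i,t_i}$ lies between $\frac12$ and $\frac32$ times $b^{-1}|q_n((\cdot-x_i)/b)|$.

*Step 1: the bound on $[F^*]_s$.* Choose $\rho_0>0$ with $2\|f\|_\infty\rho_0^{1-s}\le1$. For $b\le\rho\le\rho_0$ and all $u$,
$$\nu_k(B(u,\rho))\le F(B(u,\rho))+1/k\le2\rho^s.$$
Hence $F^*(B(u,\rho))\le3\rho^s$ in this range. The case $\rho=b$ and the decay of $q_n$ give $\|f^*\|_\infty\le Cb^{s-1}$, which handles $\rho<b$. Thus $F^*(B(u,\rho))\le C_1\rho^s$ for all $\rho\le\rho_0$, where $C_1$ depends only on the constant in Lemma 3.5.

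Fix $C_0>C_1$ so large that $\mathcal Q(C_0)$ is nonempty. For $\rho>\rho_0$,
$$\rho^{-s}F^*(B(u,\rho))\le[F]_s+2\rho_0^{-s}\|F^*-F\|_\infty.$$
So $F^*\in\mathcal Q(C_0)$ for large $n$, whatever $U$ and the $t_i$ are.

*Step 2: the choice of $U$.* Let $A$ be one of $A_1,\dots,A_j$, and put
$$g_n(x)=1_A(x)\int1_{A^c}(x+bz)\,|q_n(z)|\,dz.$$
For all choices of the $t_i$,
$$F^*(A)\ge\nu_k(A)-\tfrac32\int g_n\,d\nu_k.$$
Let $U$ be uniform on $(0,1)$, so that the mean of $\nu_k$ is $F$. Continuity of translation in $L^1$ gives $\|g_n\|_1\to0$. Since $f$ is bounded, $\int g_n\,d\nu_k\to0$ in mean.

Also $\int g\,d\nu_k\to\int g\,dF$ in mean for each bounded Borel $g$. This is clear for continuous $g$, and the general case follows by approximation in $L^1(F)$. In particular $\nu_k(A)\to F(A)$ in mean. For large $n$ we can therefore fix $U$ so that $F^*(A_l)>\eta$ for all $l\le j$ and all choices of the $t_i$.

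*Step 3: the choice of the $t_i$.* Fix $i$ and $u=x_i+bz$. Let $F^+$ and $F^-$ be two versions of $F^*$ that differ only in having $t_i=\frac12$ and $t_i=-\frac12$. By (3.7),
$$\zeta:=\sqrt T\big(F^+(u)-F^-(u)\big)=\frac{\sqrt T}kS_n(z),\qquad|\zeta|\le\tfrac12.$$
The expectations in $d_n(F^+,u)$ and $d_n(F^-,u)$ differ by a rotation through the angle $\zeta$, up to an error $C_*/T$. The distance between $[\alpha,1]$ and its rotated copy is at least $\alpha|\sin\zeta|\ge\alpha|\zeta|/2$. Hence
$$d_n(F^+,u)+d_n(F^-,u)\ge\alpha|\zeta|/2-C_*/T.$$
Use this and the lower bound on $p_{n,x_i,t_i}$ for each $i$. The average of $\int d_n(F^*,u)\,F^*(du)$ over all $2^k$ choices of the $t_i$ is then at least
$$\frac14\int\Big(\frac{\alpha\sqrt T}{2k}|S_n(z)|-\frac{C_*}T\Big)|q_n(z)|\,dz\ \longrightarrow\ \frac{\alpha c_0}8\int|SS'|>0.$$
Define $4\eta$ to be this limit. It does not depend on $F$ or on the sets $A_l$.

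For large $n$ some choice of the $t_i$ gives $\int d_n(F^*,u)\,F^*(du)>3\eta$. Since $d_n\le2$, the set $\{u:d_n(F^*,u)\ge\eta\}$ has $F^*$-mass greater than $\eta$. Inner regularity provides $A_{j+1}$. ∎

*Proof of Theorem 4.1.* The cases $s=0$ and $s=1$ follow from Corollary 3.6, applied to a point mass and to Lebesgue measure. Let $0<s<1$.

Suppose $\sqrt T\,b^s\to0$. Then $b=o(T^{-1/2})$, so **B** holds. By (D3) and (2.6), $M_n(F,u)=O(b^s)=o(T^{-1/2})$ for $\mathcal H^s$-a.e. $u$. Lemma 3.3(i) shows that $\tilde F_n$ is normal at these points.

Suppose instead that $\limsup\sqrt T\,b^s>0$. If **B** fails, Theorem 3.4(iii) gives an exceptional set of positive Lebesgue measure, and we are done. Assume **B**. Integration by parts gives
$$\|(F_1-F_2)*\phi_\tau\|_1\le|I|\,\|\phi_\tau'\|_1\|F_1-F_2\|_\infty.$$
By (3.6) there are therefore finite constants $L_n\ge1$ such that
$$\sup_u|d_n(F_1,u)-d_n(F_2,u)|\le L_n\|F_1-F_2\|_\infty. \tag{4.1}$$

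Apply Lemma 4.3 repeatedly. We obtain distributions $F_{(j)}\in\mathcal Q(C_0)$, indices $n_1<n_2<\cdots$ and compact sets $A_j$ such that $F_{(j)}(A_l)>\eta$ for $l\le j$, $d_{n_j}(F_{(j)},\cdot)\ge\eta$ on $A_j$, and
$$\|F_{(j+1)}-F_{(j)}\|_\infty\le\frac{2^{-j-1}\eta}{\max_{l\le j}L_{n_l}}.$$
The $F_{(j)}$ converge uniformly to a distribution function $F$ on $I$ with $[F]_s\le C_0$. Since $A_j$ is closed, $F(A_j)\ge\eta$. By (4.1), $d_{n_j}(F,\cdot)\ge\eta/2$ on $A_j$.

The estimator is thus not normal at any point of $A=\limsup_jA_j$. Finally $F(A)\ge\eta$, so $\mathcal H^s(A)>0$ by (D3). ∎

**Remark 4.4.** The dependence of $\tilde F_n^\mu$ on $\mu$ cannot be removed in general. Let $\sqrt T\,b^s\asymp1$ with $0<s<1$. Every $\mu$ with $[\mu]_s<\infty$ satisfies condition (c) of Corollary 3.6, so it has its own successful estimator. Yet any given estimator fails for one such measure, namely $\mu=F$ in the proof above.

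## 5. Goodness-of-fit statistics for $\gamma_i$

Section 5 of [4] inserts an estimator of $F$ into the Kolmogorov–Smirnov and Cramér–von Mises statistics in order to obtain distribution-free limits. By Corollary 3.6 and the comment after it, no estimator achieves this for the first statistic over all absolutely continuous $F$. For continuous densities there is an exact sampling condition. The right normalization is the number $m$ of detected claims. Let $W_0$ be a Brownian bridge.

**Theorem 5.1.** *(i) Suppose $nh^2=O(\log n)$, and let $\mu$ be Lebesgue measure on $(\Gamma,Q)$. In every model in which $F$ has a density continuous on $I$, the process $\sqrt m(\tilde F_n^\mu-F)$ converges in law to $W_0\circ F$ in the supremum norm on $I$. In particular,*
$$\sqrt m\,\sup_I|\tilde F_n^\mu-F|\xrightarrow{D}\sup_{[0,1]}|W_0|,\qquad m\int(\tilde F_n^\mu-F)^2\,dF\xrightarrow{D}\int_0^1W_0(t)^2\,dt.$$

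*(ii) Suppose $nh^2/\log n$ is unbounded. For every estimator and all $\lambda,\sigma$, there is an $F$ with a density continuous on $I$ such that $T\int(\check F_n-F)^2\,dF$, and hence $\sqrt T\sup_I|\check F_n-F|$, tends to infinity in probability along a subsequence.*

*Proof.* (i) Here $b=O(T^{-1/2})$ and **B** holds. Let $f$ be the density of $F$, and condition on $\mathcal G$ as in Lemma 3.3. The $Y_i$, $i\in\mathcal J$, are then i.i.d. Their distribution function $V_n$ has Lipschitz constant at most $\|f\|_\infty$ and converges uniformly to $F$. Let $\alpha_m$ be the uniform empirical process of the variables $V_n(Y_i)$. Then
$$\sqrt m\,\big(\tilde F_n(u)-\mathbb E(\tilde F_n(u)\mid\mathcal G)\big)=\int K_{\hat w}(z)\,\alpha_m\big(V_n(u-bz)\big)\,dz.$$
By Stute's oscillation theorem [20],
$$\Omega_m:=\sup_{|t-t'|\le m^{-1/2}}|\alpha_m(t)-\alpha_m(t')|=O_P\big(m^{-1/4}\sqrt{\log m}\big).$$
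By (2.4), the integral above differs from $\alpha_m(V_n(u))$ by at most
$$\Omega_m\int|K_{\hat w}(z)|\big(1+\|f\|_\infty b\sqrt m\,|z|\big)\,dz=O_P\big(T^{-1/5}\sqrt\ell\big),$$
uniformly in $u$. Donsker's theorem gives $\alpha_m\circ V_n\to W_0\circ F$ in law.

It remains to treat the bias. Both $M_n(F,u)$ and $M_n(\mu,u)$ are $O(b)$ uniformly in $u$. So (3.2) gives, uniformly in $u$,
$$\mathbb E(\tilde F_n(u)\mid\mathcal G)=F(u)+\beta_n(F,u)+o_P(b).$$
Since $f$ is uniformly continuous on $I$, (D1) holds with $\theta(u)=f(u)$, uniformly in $u\in I$. Hence $\sup_I|\beta_n(F-f(u)\mu,u)|=o(b)$ by (2.6). Also $\sup_I\rho_n\to0$, and the error term in (3.4) is uniform, so $\sup_I|\hat\theta_n-f|=o_P(1)$. It follows that
$$\sup_{u\in I}\big|\beta_n(F,u)-\hat\theta_n(u)\beta_n(\mu,u)\big|=o_P(T^{-1/2}).$$
This proves the functional limit. The limits of the two statistics follow by continuous mapping.

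(ii) Take $F$ and the subsequence from Theorem 3.4(ii) or (iii), with $r_n=T^{-1/2}$. Along it, Jensen's inequality and dominated convergence give
$$\mathbb E_F\frac1{1+T\int(\check F_n-F)^2\,dF}\le\int J_n(f,u)\,F(du)\to0.\qquad∎$$

Part (ii) concerns statistics built from one estimator that does not depend on the null hypothesis, as in [4]. It does not rule out tests calibrated separately under each null.
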